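\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\iu}{\textbf{iu}$_3$}
\newcommand{\id}{\textbf{id}$_3$}
\newcommand{\dd}{\textbf{dd}$_2$}
\newcommand{\dds}{\textbf{dd}$_2^*$}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{A short proof and a correction of the local tests for\\
reversible operators on Markov equivalence classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorem 1 in the supplement \cite{supp} of He, Jia and Yu states that three
local algorithms decide the conditions \iu, \id{} and \dd{} of their paper
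\cite{hjy}. This note has three parts: the definitions and algorithms, some
counterexamples with a repair, and a short proof. Of the six implications in
that theorem, four are true as printed, and we prove them as printed. The other
two, the ``only if'' statements for \id{} and \dd, are false as printed. We
prove both after a small amendment of the algorithms, for every completed PDAG
and every valid operator. The proof rests on one descent lemma and two standard
properties of completed PDAGs.
\end{abstract}

\section{Preliminary results and three algorithms}\label{prelim}

This section recalls two facts from Andersson, Madigan and Perlman \cite{amp},
the operators of Chickering \cite{c02}, and the conditions and algorithms of He,
Jia and Yu \cite{hjy,supp}.

We begin with notation. A graph may have \emph{arrows} $a\to b$, with tail $a$
and head $b$, and \emph{lines} $a-b$. The set of parents of $b$ in $\cG$ is
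$\Pi_\cG(b)$. A \emph{v-structure} is an induced subgraph $a\to b\leftarrow c$.
A \emph{consistent extension} of $\cG$ is a directed acyclic graph (DAG) that
contains the arrows of $\cG$ and has the same skeleton and v-structures as
$\cG$. Two DAGs are Markov equivalent exactly when their skeletons and
v-structures agree \cite{vp}. The \emph{completed PDAG} of a DAG $\cD$ keeps the
arrows shared by all DAGs equivalent to $\cD$ and turns the others into lines.
Thus $\cD$ is a consistent extension of it.

An arrow $a\to b$ of $\cG$ is \emph{strongly protected}, or just
\emph{protected} below, if $\cG$ contains one of four configurations:
\begin{itemize}
\item[(a)] $c\to a$, with $c$ and $b$ nonadjacent;
\item[(b)] $c\to b$, with $c$ and $a$ distinct and nonadjacent;
\item[(c)] $a\to c\to b$;
\item[(d)] $a-c_1\to b$ and $a-c_2\to b$, with $c_1$ and $c_2$ distinct and
nonadjacent.
\end{itemize}
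By \cite[Theorem 4.1]{amp}, a completed PDAG has no partially directed cycle, no
induced subgraph $c\to a-b$, and no unprotected arrow. The first two properties
show that $c\to a-b$ forces $c\to b$. So in any completed PDAG:
\begin{itemize}
\item[(F1)] the two ends of a line have the same parents;
\item[(F2)] every arrow is protected.
\end{itemize}
We import nothing else about completed PDAGs.

Fix a completed PDAG $\cC$. The operators InsertU $x-y$ and InsertD $x\to y$ add
the named edge between nonadjacent vertices, and DeleteD $x\to y$ removes the
named arrow. Call the modified graph $\cM$. The operator is \emph{valid} if
$\cM$ has a consistent extension $\cD$ and the inserted edge, if there is one,
appears unchanged in the completed PDAG $\cE$ of $\cD$
\cite[Definition 3]{hjy}. In \cite{supp}, $\cC$ and $\cE$ are written $e_t$ and
$e_{t+1}$. The conditions of \cite[Definition 9]{hjy} are:
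\begin{description}
\item[\iu:] $\cE$ contains $x\to u$ and $y\to u$ for each common child $u$ of
$x,y$ in $\cC$.
\item[\id:] $\cE$ contains $y\to u$ for each common child $u$ of $x,y$ in $\cC$.
\item[\dd:] $\cE$ contains $v\to y$ for each $v\in\Pi_\cC(y)\setminus\{x\}$ with
$v\notin\Pi_\cC(x)$.
\end{description}
The proof in \cite{supp} uses \dd{} without the restriction $v\notin\Pi_\cC(x)$.
We call that stronger condition \dds{} and treat both. Here are Algorithms
1.1.1, 1.1.2 and 1.1.3 of \cite{supp}.

\head{Algorithm 1} (InsertU $x-y$). Put $\cP=\cM$. Return True exactly when
$x\to u$ and $y\to u$ are protected in $\cP$ for all common children $u$ of
$x,y$ in $\cP$.

\head{Algorithm 2} (InsertD $x\to y$). Start from $\cP=\cM$.
\begin{enumerate}
\item Replace each line $w-y$ with $w$ not adjacent to $x$ by $y\to w$.
\item Visit each arrow $v\to y$ once, in any order. If it is unprotected in the
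current $\cP$, replace it by $v-y$.
\item Return True exactly when $y\to u$ is protected in $\cP$ for all common
children $u$ of $x,y$ in $\cP$.
\end{enumerate}

\head{Algorithm 3} (DeleteD $x\to y$). Put $\cP=\cM$. Return True exactly when
all arrows into $y$ are protected in $\cP$.

\section{Examples and amended algorithms}

We first give three examples in which a condition holds but its algorithm
returns False. We then amend the algorithms and state the theorem.

\subsection{Examples}

\head{Example 1.} This example concerns Algorithm 2. Let $\cC$ have the edges
\[
z\to x\leftarrow w,\qquad x\to u\leftarrow y,\qquad w-y,
\]
and apply InsertD $x\to y$. The only consistent extension of $\cM$ has $w\to y$,
and its only v-structure is $z\to x\leftarrow w$. In any equivalent DAG, this
forces $x\to y$, then $w\to y$ by acyclicity, and then $y\to u$ because $w$ and
$u$ are nonadjacent. So the operator is valid and \id{} holds. Steps 1 and 2 of
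Algorithm 2 change nothing. In $\cM$, the only parent of $y$ is $x$, and the
parents of $u$ are $x$ and $y$. Hence $y\to u$ is unprotected and the output is
False.

\head{Example 2.} This example concerns Algorithm 3. Let $\cC$ have the edges
\[
x\to w\leftarrow v,\qquad x\to y\leftarrow v,\qquad w-y,
\]
and apply DeleteD $x\to y$. Orienting $w\to y$ gives a consistent extension, so
the operator is valid. The v-structure $x\to w\leftarrow v$ forces $w\to y$, and
acyclicity then forces $v\to y$. So both \dd{} and \dds{} hold. In $\cM$,
however, $v$ has no parent and is the only parent of $y$. Hence $v\to y$ is
unprotected and the output is False.

In this example InsertD $x\to y$ takes $\cE$ back to $\cC$ and passes
Algorithm 2. The printed tests therefore accept a move whose inverse they
reject.

\head{Example 3.} This example separates \dd{} from \dds. Let $\cC$ have the
edges $z\to x\leftarrow v$, $x\to y$ and $v\to y$. DeleteD $x\to y$ is valid,
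and \dd{} holds vacuously. But $\cE$ contains $v-y$, and Algorithm 3 returns
False.

\subsection{Two amended algorithms to check \id{} and \dd}\label{amended}

In Examples 1 and 2, the operator turns a line $w-y$ into an arrow $w\to y$. The
``only if'' arguments for (ii) and (iii) in \cite{supp} take this to be
impossible. The remedy is to orient such lines before testing. The amended tests
are still local and do not construct $\cD$ or $\cE$.

\head{Algorithm 2$'$.} Run Algorithm 2, but in step 1 also replace each line
$w-y$ with $w$ adjacent to $x$ by $w\to y$.

\head{Algorithm 3$'$.} Obtain $\cP$ from $\cM$ by replacing each line $w-y$ by
$w\to y$. Return True exactly when $v\to y$ is protected in $\cP$ for all
$v\in\Pi_\cC(y)\setminus\{x\}$ with $v\notin\Pi_\cC(x)$.

\begin{theorem}[Correctness of the local tests]\label{main}
Let a valid operator be applied to a completed PDAG $\cC$.
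\begin{description}
\item[(i)] For InsertU $x-y$, \iu{} holds if and only if Algorithm 1 returns
True.
\item[(ii)] For InsertD $x\to y$, \id{} holds if and only if Algorithm 2$'$
returns True. It also holds whenever Algorithm 2 returns True.
\item[(iii)] For DeleteD $x\to y$, \dd{} holds if and only if Algorithm 3$'$
returns True. The same is true of \dds{} if the restriction $v\notin\Pi_\cC(x)$
is dropped from Algorithm 3$'$. Both conditions hold whenever Algorithm 3
returns True.
\end{description}
\end{theorem}

Theorem \ref{main} contains every implication of \cite[Theorem 1]{supp} except
the two refuted above. It also shows that Algorithms 2 and 3 decide \id{} and
\dds{} exactly whenever the amendment has no line to orient.

\section{Proofs}

The only earlier proof we know is that of \cite{supp}. It imports Lemmas 6, 12,
14, 15 and 17 of \cite{hjy}, among them the reversibility of InsertD, and goes
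through the four configurations six times. We use none of these lemmas. Instead
we prove three short ones that serve all the operators at once.

Several ideas have earlier sources. Chickering \cite{c95} determines the arrows
of a completed PDAG along a topological order, and \cite{supp} descends along
common children; Lemma \ref{descent} is an argument of the same kind. Andersson
et al.\ \cite{amp} obtain the completed PDAG by repeatedly undirecting
unprotected arrows throughout a DAG. Auvray and Wehenkel
\cite[Lemma 2.9 and Theorem 2.10]{aw} extend this to partially directed graphs,
and Lemma \ref{copy} is a local form of their transfer of protection. Lemma
\ref{local}(1) plays the role of Lemmas 14 and 17 of \cite{hjy}.

\subsection{Three lemmas}

Let $\cG$ and $\cH$ have a common consistent extension. They then have the same
skeleton and v-structures, and each arrow of $\cG$ is either the same arrow or a
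line in $\cH$. In the second case we call it \emph{lost} in $\cH$. The words
``earlier'' and ``earliest'' refer to a fixed topological order of the
extension.

\begin{lemma}[Descent]\label{descent}
Let $\cG$ and $\cH$ have a common consistent extension. Suppose that the two
ends of each lost arrow have the same parents in $\cH$, as is the case when
$\cH$ satisfies (F1).
\begin{enumerate}
\item[(1)] If a lost arrow $a\to b$ is protected in $\cG$, then $\cG$ has a lost
arrow $c\to a$, or a lost arrow $a\to c$ with $c\in\Pi_\cG(b)$.
\item[(2)] If $\cG$ satisfies (F2), no arrow is lost.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\Pi_\cH(a)=\Pi_\cH(b)$. Configuration (b) is impossible, since
v-structures are not lost. Configuration (d) is impossible too: $\cH$ would
contain $c_1\to b\leftarrow c_2$, hence the v-structure
$c_1\to a\leftarrow c_2$, which $\cG$ lacks. In (a), we have
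$c\notin\Pi_\cH(b)=\Pi_\cH(a)$, so $c\to a$ is lost. In (c), we have
$c\notin\Pi_\cH(a)=\Pi_\cH(b)$, so $c\to b$ is lost. Then
$a\notin\Pi_\cH(b)=\Pi_\cH(c)$, so $a\to c$ is lost.

(2) By (1), every lost arrow would give another with an earlier head.
\end{proof}

From now on $\cC$, $\cM$, $\cD$ and $\cE$ belong to a valid operator, as in
Section \ref{prelim}. Unless we say otherwise, ``lost'' means lost in $\cE$.

\begin{lemma}\label{copy}
Let $\cP$ have $\cD$ as a consistent extension. Let $a\to b$ be an arrow of both
$\cP$ and $\cE$, with $\Pi_\cP(a)=\Pi_\cE(a)$. If it is unprotected in $\cP$,
then $\cE$ contains a path $a\to c\to b$ of which at least one edge is a line in
$\cP$.
\end{lemma}

\begin{proof}
By (F2), some configuration protects $a\to b$ in $\cE$. Configuration (a) would
occur in $\cP$ because the parents of $a$ agree, and (b) because it is a
v-structure. In (d), $\cP$ contains $c_1\to b\leftarrow c_2$, and neither $c_i$
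is a parent of $a$. So $\cP$ would contain (c) if some $c_i$ is a child of $a$,
and (d) otherwise. The configuration is therefore (c), and its two arrows cannot
both be in $\cP$.
\end{proof}

\begin{lemma}\label{local}
Let $\cP$ have $\cD$ as a consistent extension and differ from $\cC$ only in
edges incident to $y$.
\begin{enumerate}
\item[(1)] $\Pi_\cP(v)=\Pi_\cE(v)$ for every $v\in\Pi_\cD(y)$.
\item[(2)] Every arrow $v\to y$ that is protected in $\cP$ occurs in $\cE$.
\item[(3)] If $\Pi_\cE(y)\subseteq\Pi_\cP(y)$, every arrow $v\to y$ of $\cE$ is
protected in $\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $A$ be the set of vertices earlier than $y$. Any arrow of $\cC$, $\cP$
or $\cE$ with head in $A$ is an arrow of $\cD$, so its tail is in $A$. A
configuration consists of the head of the protected arrow and ancestors of that
head. Hence the induced subgraphs $\cC_A=\cP_A$ and $\cE_A$ inherit (F1) and
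(F2). They have the common consistent extension $\cD_A$. Lemma \ref{descent}(2),
used in both directions, gives $\cP_A=\cE_A$, and (1) follows.

(2) If $v\to y$ were lost, Lemma \ref{descent}(1) would give a lost arrow whose
head is a parent of $y$, contrary to (1).

(3) By (1), Lemma \ref{copy} applies to $v\to y$. For any path $v\to c\to y$ in
$\cE$, the first arrow is in $\cP$ by (1), and the second by hypothesis.
\end{proof}

We also need a simple observation. If $\cD$ is a consistent extension of a
graph, it remains one when a line is oriented as in $\cD$, or when an
unprotected arrow is made a line. The first change can create only v-structures
of $\cD$, which are already present. The second destroys none, because arrows in
v-structures are protected.

\subsection{Proof of Theorem \ref{main}}

\head{Proof of (i) of Theorem \ref{main}.}
By symmetry assume that $x\to y$ is in $\cD$. By validity, $x-y$ is in $\cE$. So
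any line of $\cM$ that is directed in $\cE$ is a line of $\cC$, and its ends
have the same parents in $\cM$. Lemma \ref{descent}(2) with
$(\cG,\cH)=(\cE,\cM)$ shows that
\begin{equation}\label{all}
\text{every arrow of $\cE$ is an arrow of $\cM$.}
\end{equation}

Every arrow of $\cM$ is protected in $\cC$. The insertion spoils a configuration
only if $\{x,y\}$ is its nonadjacent pair. That pair contains the head of the
protected arrow only in (a), and the tail only in (b).

Suppose that an arrow $v\to y$ of $\cM$ is lost. By Lemma \ref{local}(2) it is
unprotected in $\cM$, so its configuration in $\cC$ is $x\to v\to y$. Lemma
\ref{local}(1) and (F1) then give $x\in\Pi_\cM(v)=\Pi_\cE(v)=\Pi_\cE(y)$,
although $x-y$ is in $\cE$. So no such arrow is lost. Together with \eqref{all}
and Lemma \ref{local}(1) for $x$, this gives
\begin{equation}\label{same}
\Pi_\cM(x)=\Pi_\cE(x),\qquad \Pi_\cM(y)=\Pi_\cE(y).
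\end{equation}

\textbf{(If)} Suppose \iu{} fails. Among the lost arrows $a\to u$ of $\cM$ with
$a\in\{x,y\}$, take one with $u$ earliest. By \eqref{same} and Lemma
\ref{descent}(1), it is unprotected in $\cM$. Its configuration in $\cC$ is
therefore $x\to u\leftarrow y$. So Algorithm 1 tests this arrow and returns
False.

\textbf{(Only if)} Under \iu, each tested arrow is in $\cE$. It is protected in
$\cM$ by \eqref{all}, \eqref{same} and Lemma \ref{copy}. \hfill$\Box$

\head{Proof of (ii) of Theorem \ref{main}.}
We follow the three steps of Algorithms 2 and 2$'$ together.

\emph{Step 1 orients lines as in $\cD$.} Let $w-y$ be a line of $\cC$. If $w$ is
not adjacent to $x$, then $y\to w$ is in $\cD$, since $x\to y\leftarrow w$ is
not a v-structure of $\cM$. Now let $w$ be adjacent to $x$. By (F1), $x\to w$ is
not in $\cC$. If $x-w$ were in $\cC$, we would have $\Pi_\cC(x)=\Pi_\cC(y)$.
Validity excludes this equality \cite{c02}, for the following reason. It would
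put $x\to y$ in no v-structure of $\cM$. The graph $\cH$ obtained by adding
$x-y$ to $\cC$ would then satisfy (F1) and have the consistent extension $\cD$.
But the arrow $x\to y$ of $\cE$ is lost in $\cH$, contrary to Lemma
\ref{descent}(2). Hence $w\to x$ is in $\cC$, and $w\to y$ is in $\cD$ by
acyclicity.

\emph{Step 2 settles the parents of $y$.} By the observation above, $\cD$ is a
consistent extension of $\cP$ throughout, so Lemma \ref{local} applies at every
visit. By its part (2), each arrow that step 2 keeps is in $\cE$. In Algorithm
2$'$, step 1 leaves no line at $y$, so step 2 starts with
$\Pi_\cE(y)\subseteq\Pi_\cD(y)=\Pi_\cP(y)$. By part (3), each visit preserves
$\Pi_\cE(y)\subseteq\Pi_\cP(y)$. The final graph thus satisfies
\begin{equation}\label{par}
\Pi_\cP(y)\subseteq\Pi_\cE(y),\quad\text{with equality for Algorithm 2$'$.}
\end{equation}

\emph{Step 3 tests the arrows named in \id.} No edge at a common child of $x,y$
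in $\cC$ has been changed. Conversely, let $y\to u$ be in $\cP$ with $u$
adjacent to $x$. Step 1 did not create this arrow, so it is in $\cC$. Acyclicity
of $\cD$ excludes $u\to x$, and (F1) in $\cC$ excludes $u-x$. So $u$ is a common
child in $\cC$, and hence in $\cP$.

\textbf{(If)} Suppose \id{} fails, and run either algorithm. Take the lost arrow
$y\to u$ of $\cP$ with $u$ earliest. By \eqref{par} and Lemma \ref{descent}(1),
it is unprotected in $\cP$. Since $x\in\Pi_\cE(y)=\Pi_\cE(u)$, the vertex $u$ is
adjacent to $x$. So step 3 tests this arrow and returns False.

\textbf{(Only if)} Assume \id{} and run Algorithm 2$'$. Suppose that $y\to u$ is
unprotected in $\cP$ for some common child $u$, and take $u$ earliest. By
\eqref{par} and Lemma \ref{copy}, $\cE$ has a path $y\to c\to u$ with an edge
that is a line in $\cP$. All arrows of $\cD$ out of $y$ are in $\cP$, so this
line is $c-u$, a line of $\cC$. By (F1), $c$ is also a common child, and $c$ and
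$u$ have the same parents in $\cC$ and in $\cP$. As $c$ is earlier than $u$, the
arrow $y\to c$ is protected in $\cP$.

Replace $c$ by $u$ in a configuration that protects $y\to c$. For (b), (c) and
(d), the equality of parents shows that the result protects $y\to u$. For (a),
we have $w\to y\to c$ with $w,c$ nonadjacent, and must check that $w,u$ are
nonadjacent. An arrow $u\to w$ would close a cycle in $\cD$. An arrow $w\to u$
would give $w\to c$. A line $w-u$ would give $y\to w$ in $\cC$ by (F1), although
$w\to y$ is in $\cD$. So $y\to u$ is protected in every case, a contradiction.
\hfill$\Box$

\head{Proof of (iii) of Theorem \ref{main}.}
If $w-y$ is in $\cC$, then so is $x\to w$ by (F1). Since $x\to w\leftarrow y$ is
not a v-structure of $\cM$, the arrow $w\to y$ is in $\cD$. Hence $\cD$ is a
consistent extension of $\cP$ in both Algorithm 3 and Algorithm 3$'$.

\textbf{(If)} If either algorithm returns True, every tested arrow is in $\cE$
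by Lemma \ref{local}(2).

\textbf{(Only if)} In Algorithm 3$'$ there is no line at $y$, so
$\Pi_\cE(y)\subseteq\Pi_\cD(y)=\Pi_\cP(y)$. By Lemma \ref{local}(3), every arrow
$v\to y$ of $\cE$ is protected in $\cP$.

Both directions hold one arrow at a time, so they apply to \dd{} and to \dds{}
alike. \hfill$\Box$

\end{document}
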